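# The optimal number of replicas for replication on idle exponential servers without feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dispatcher with no feedback can still exploit idle servers. It sends one replica of each job that must be served, and $d-1$ more that are discarded unless they find their server idle. The cavity analysis of Jinan, Badita, Bodas and Parag predicts that every added replica helps. We ask how many replicas are best with $N$ servers, assuming Poisson arrivals at a fixed load, i.i.d. exponential replicas and uniform sampling of servers. We find the mean response time up to an error $O(\sqrt d/N)$, uniformly over $1\le d\le N$. For large $N$ it is not monotone in $d$. The best fixed $d$ is asymptotic to an explicit multiple of $\sqrt N$, and its excess over the limiting cavity value is of order $N^{-1/2}$. We then let the dispatcher choose the number of replicas by any stationary rule based on past arrival times and private randomness. The optimal excess falls to $(\gamma+o(1))N^{-2/3}$, where $\gamma$ is explicit in terms of the first zero of the Airy function. Rules that store a single real number attain this.

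## 1. Introduction

Most low-latency dispatching policies depend on messages from the servers. Power-of-$d$ policies query queue lengths [2], and redundancy policies usually cancel replicas when one of them starts or completes service [3]. Jinan, Badita, Bodas and Parag [1] avoid all such messages by attaching a timer to each replica. In their policy $\pi(d,\infty,0)$, called *replication on idle secondary servers*, a job is sent to $d$ random servers. The primary replica is always served, and a secondary replica is served only if its server is idle.

Under a conjecture of asymptotic independence, the authors of [1] compute the response time distribution of this policy for fixed $d$ as $N\to\infty$. They prove that this distribution is stochastically decreasing in $d$. They also contrast their analysis with that of the redundant-to-idle-queue policy [4], which requires $d$ to be much smaller than $N$. Taken at face value, the formula says to send every job to every server. This leads to two questions.

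1. With $N$ servers, which $d$ minimizes the mean response time?
2. The dispatcher sees no server, but it does see its own arrivals. How much can it gain by varying $d$ from job to job?

Replication is known to hurt when the extra copies overload the system [3, 5, 6]. That cannot happen here, since each queue holds at most one more replica than under random routing, whatever the value of $d$. We find a different mechanism. A small $d$ leaves a fraction of order $1/d$ of the servers idle. A large $d$ shares the idle servers unevenly among jobs, because the supply that a job finds is governed by only the last $N/d$ or so interarrival times. The second effect costs order $d/N$, and it vanishes in the cavity limit.

Growing $d$ has been studied for power-of-$d$ routing [7], and corrections of order $1/N$ are known for many mean field models with fixed parameters [8]. Zubeldia [9] finds asymptotically optimal replication policies for a dispatcher that sees all queues and cancels replicas. Those policies also spread the spare capacity evenly among jobs. To our knowledge, neither question above has been considered.

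The exponents that we obtain have counterparts in the control of a single observed queue. Kim and Randhawa [10] show that dynamic pricing reduces a revenue loss of order $n^{1/2}$ to the scale $n^{1/3}$. Qu and Varma [11] prove matching orders over general state-dependent policies, and a related tradeoff appears in Berry and Gallager [12]. Our dispatcher faces $N$ dependent queues and observes none of them. The main work is to reduce this system to one dimension, accurately enough to identify the sharp constant.

### 1.1. Contributions

All results assume a fixed load $\lambda\in(0,1)$, i.i.d. exponential replicas, uniform sampling and the timers $(\infty,0)$. No independence conjecture is used.

1. We show that the servers sampled by a job are nearly independent *given the dispatcher's history*, even when $d=N$ (Proposition 6).
2. We obtain the mean response time for all $1\le d\le N$ up to an error $O(\sqrt d/N)$ (Theorem 7).
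3. We deduce that the best fixed number of replicas is asymptotic to $\sqrt{aN/b}$, for explicit constants $a$ and $b$ (Corollary 8). At load $1/2$ and large $N$, sending $N$ replicas is worse than sending two.
4. We show that the optimal excess delay over all stationary rules without feedback is asymptotic to $2.338\ldots\times(2a^2b)^{1/3}N^{-2/3}$ (Theorem 9).

### 1.2. Organization

Section 2 sets up the model. Section 3 contains the estimates that hold for every rule. Sections 4 and 5 answer the two questions, and Section 6 lists what remains open. The longer proofs are in the appendices.

## 2. System Model and Preliminaries

There are $N\ge2$ FCFS servers, and jobs arrive as a Poisson process of rate $\lambda N$. We write
$$r=1-\lambda,\qquad \theta=r/\lambda,\qquad G=G(x)=1-e^{-x}.$$
The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\lambda$ unless we say otherwise. The $L^2$ norm is $\|\cdot\|$. Integrals in $x$ run over $(0,\infty)$. A stationary process written without a time argument is evaluated at time $0$.

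### 2.1. Service and dispatch

Replicas have i.i.d. exponential service times of mean one. We generate them by a unit-rate Poisson clock at each server.

**Definition 1.** A *rule* is a process $D(t)\in\{1,\dots,N\}$, $t\in\mathbb R$, that is jointly stationary with the arrivals. It is predictable for a filtration $(\mathcal H_t)$ in which the arrivals are Poisson of rate $\lambda N$. The dispatcher's history $\mathcal H=\mathcal H_\infty$ is independent of the service clocks and of the i.i.d. uniform orderings of the servers that are attached to the jobs. A job arriving at time $t$ sends its primary replica to the first server in its ordering, and secondary replicas to the next $D(t)-1$.

A rule may therefore use past arrival times and private randomness, but no feedback. The rule $D\equiv d$ is $\pi(d,\infty,0)$.

Let $Q_i$ be the number of replicas at server $i$. A primary replica changes it to $Q_i+1$, a secondary replica to $\max(Q_i,1)$, and a clock ring to $(Q_i-1)^+$. These maps are increasing. They preserve the inequalities
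$$Q_i^0\le Q_i\le Q_i^0+1,\tag{1}$$
where $Q_i^0$ is the $M/M/1$ queue fed by the primary replicas alone. We work with the stationary system obtained as the monotone limit of systems started empty in the remote past.

### 2.2. Performance metric

**Definition 2.** The response time of a job is the time until its first replica completes. Its mean is denoted by $\tau$. We write $\tau_{N,d}$ for the mean under $D\equiv d$, and $\tau_N^*$ for the infimum over all rules.

Let $\Gamma_x(k)$ be the probability that a sum of $k+1$ unit exponentials exceeds $x$. Poisson arrivals see time averages, so
$$\tau=\int \mathbb E\Big[\Gamma_x(Q_1)\prod_{j=2}^{D}\big(1-G\,\mathbf 1\{Q_j=0\}\big)\Big]dx.\tag{2}$$

### 2.3. Cavity formula

Define the following functions of $x$:
$$B=\frac{e^{-rx}-re^{-x}}{\lambda},\qquad \beta=1-\frac{e^{-x}}{B},\qquad w=Be^{-\theta G}.$$
Here $B$ is the tail of the sum of independent exponentials of rates $r$ and $1$, so $0\le\beta\le G$. In this notation, the cavity prediction of [1, Section 4.3] is
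$$\tau_d=\int B(1-\beta p_d)(1-p_dG)^{d-1}dx,\qquad p_d=\frac{\theta}{\theta+d}.\tag{3}$$
We use (3) only as a definition. Our results involve three constants:
$$\tau_\infty=\int w\,dx,\qquad a=\theta\int w\big[G-\beta+\theta G(1-\tfrac12G)\big]dx,\qquad b=\frac{\theta^2}{4}\int wG^2dx .$$
They satisfy $a\ge2b>0$. For $0\le q\le r$, put
$$\ell_x(q)=-\frac{\ln(1-qG)}{q},\qquad \Phi_x(q)=\ln(1-\beta q)+\theta G-\frac{r-q}{\lambda}\,\ell_x(q),\qquad \bar\Phi(q)=\int w\,\Phi_x(q)\,dx,$$
with $\ell_x(0)=G$.

**Lemma 3.** *On $[0,r]$ we have $\bar\Phi(q)\ge cq$ and $\bar\Phi(q)=aq/\theta+O(q^2)$. Moreover, $\tau_d\ge\tau_\infty+c/d$ and $\tau_d=\tau_\infty+a/d+O(d^{-2})$.*

*Proof.* Since $\beta\le G$ and $\ell_x(q)\le G/(1-qG)$,
$$\Phi_x(q)\ge\theta\big[G-(1-q)\ell_x(q)\big]\ge\theta G(1-G)q .$$
Taylor's formula gives $\Phi_x(q)=q[G-\beta+\theta G(1-G/2)]+O(q^2)$, uniformly in $x$. Finally, $(d-1)p_d=(r-p_d)/\lambda$, so the integrand in (3) equals $we^{\Phi_x(p_d)}$. ∎

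### 2.4. Conditioning on the dispatcher

The processes used throughout the analysis are
$$p=\mathbb P(Q_1=0\mid\mathcal H),\qquad y=\mathbb P(Q_1=1\mid\mathcal H),\qquad \alpha=D/N,\qquad Z=(D-1)p,$$
$$f_x=\mathbb E[\Gamma_x(Q_1)\mid\mathcal H],\qquad g_x=(1-pG)^{D-1}.$$
They are stationary and adapted to $(\mathcal H_t)$. We write $\bar p=\mathbb Ep$.

For a process $V$, let $\dot V$ be its derivative between arrivals, and let $V^+$ be the value it would take after an arrival at the current time. For example, $\dot p=y$ and $p^+=(1-\alpha)p$. If $t_m$ are the arrival times, then
$$p=\int_{-\infty}^0y(s)S(s)\,ds,\qquad S(s)=\prod_{s<t_m\le0}\big(1-\alpha(t_m)\big).\tag{4}$$

We use three standard tools.

*Balance.* Let $V$ be stationary, adapted and integrable. Suppose that $\dot V\le A_1$ and $V^+-V\le A_2$, where $A_1,A_2$ are stationary and integrable and $A_2$ is predictable. Taking the mean of $V(1)-V(0)$ gives
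$$\mathbb EA_1+\lambda N\,\mathbb EA_2\ge0.$$
Equality holds if both bounds are equalities.

*Maximal inequality.* For a stationary process $\xi$, let $\xi^*=\sup_{u>0}u^{-1}\int_{-u}^0|\xi(s)|ds$. Wiener's dominated ergodic theorem [13] gives $\|\xi^*\|\le C\|\xi\|$. An integrable nondecreasing weight $W\ge0$ on $(-\infty,0]$ is a mixture of indicators of intervals $[-u,0]$. Hence
$$\int_{-\infty}^0|\xi|W\,ds\le\xi^*\int_{-\infty}^0W\,ds.\tag{5}$$

*An elementary bound.* For integers $n\ge0$ and $0\le s\le1$,
$$0\le e^{-ns}-(1-s)^n\le ns^2e^{-ns}.\tag{6}$$

## 3. Performance Analysis

The estimates in this section hold uniformly over all rules.

### 3.1. A single queue

Let $\tilde Q=(Q_1-1)^+$ be the number of waiting replicas at server 1. It moves like an $M/M/1$ queue, except that its arrivals are blocked while $Q_1=0$. Let $P_u$ be the $M/M/1$ semigroup and $\nu(k)=r\lambda^k$ its stationary law. Write $\nabla v(k)=v(k+1)-v(k)$.

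**Lemma 4.** *For every bounded function $v$,*
$$\mathbb E[v(\tilde Q)\mid\mathcal H]=\nu(v)-\lambda\int_0^\infty p(-u)\,\nabla P_uv(0)\,du+M_v,$$
*where $\mathbb EM_v=0$ and $\|M_v\|^2\le\operatorname{Var}_\nu(v)/(2rN)$.*

*Proof.* For $s\le0$, let $m(s)=\mathbb E[P_{-s}v(\tilde Q(s))\mid\mathcal H]$. Then
$$\dot m=-\lambda\,\mathbb E[\nabla P_{-s}v(\tilde Q)\mid\mathcal H],\qquad m^+-m=\tfrac1N\,\mathbb E\big[\mathbf 1\{Q_1>0\}\nabla P_{-s}v(\tilde Q)\mid\mathcal H\big].$$
Compensating the jumps leaves a martingale and the drift $-\lambda p(s)\nabla P_{-s}v(0)$. The drift is absolutely integrable, because queues started at $0$ and $1$ couple within a busy period. Also $m(s)\to\nu(v)$ in $L^2$ as $s\to-\infty$. This proves the identity, with $\mathbb EM_v=0$.

Since $\lambda\nabla P_uv(0)=\frac{d}{du}P_uv(0)$,
$$\lambda\int_0^\infty\nabla P_uv(0)\,du=\nu(v)-v(0).\tag{7}$$
Taking means in the identity shows that $\tilde Q$ has law $(1-\bar p)\nu+\bar p\,\delta_0$, which is at most $\nu/r$. The Itô isometry and Jensen's inequality now give
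$$\|M_v\|^2\le\frac1{rN}\int_0^\infty\lambda\,\nu\big((\nabla P_uv)^2\big)\,du .$$
The integrand is the Dirichlet form of $P_uv$, which equals $-\frac12\frac d{du}\operatorname{Var}_\nu(P_uv)$. ∎

For a probability measure $\kappa$ on $[0,\infty)$, write $(\kappa*p)(t)=\int p(t-u)\,\kappa(du)$.

**Corollary 5.** *There are deterministic probability measures $\kappa,\kappa_x$ and centered stationary processes $M,M^0,M_x$ such that*
$$y=r-p+\lambda\,\kappa*p+M,\qquad f_x=B(1-\beta\,\kappa_x*p)+M_x,\qquad p\le r+M^0,\tag{8}$$
*with $\|M\|,\|M^0\|\le C/\sqrt N$ and $\|M_x\|\le C\sqrt{B/N}$. Further,*
$$\mathbb E[Dp]=\theta(1-\bar p),\qquad \mathbb EZ=\theta-\bar p/\lambda.\tag{9}$$

*Proof.* The semigroup preserves monotone functions. For $y$, take $v=\mathbf 1_{\{0\}}$ in Lemma 4 and use (7). For $f_x$, take $v(k)=\Gamma_x(k+1)$, so that $\operatorname{Var}_\nu(v)\le\nu(v)=B$, and use
$$\Gamma_x(Q_1)=v(\tilde Q)-\mathbf 1\{Q_1=0\}\nabla\Gamma_x(0).$$
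The total weight on $p$ is $B-\Gamma_x(0)=B\beta$.

The proof of Lemma 4 also applies to $Q_1^0$, with no blocking term. Together with (1), this gives the bound on $p$. Balance for $p$ gives $\lambda\mathbb E[Dp]=\mathbb Ey=r(1-\bar p)$, and (9) follows. ∎

### 3.2. Mean response time

If the queues were independent given $\mathcal H$, the integrand in (2) would be $\mathbb E[f_xg_x]$. The next result bounds the error of this substitution.

**Proposition 6.** *For every rule and every $K\ge1$,*
$$0\le\int\mathbb E[f_xg_x]\,dx-\tau\le\frac{CK}{N}+C\,\mathbb P(Dp>K).$$
*For $D\equiv d$, the difference is at most $C/N$, uniformly in $d$.*

*Proof.* See Appendix A. ∎

*Remark 1.* Up to an error of order $1/N$, the failure of the cavity formula for fixed $d$ therefore comes entirely from the arrival times that the servers share. These times are known to the dispatcher.

## 4. Mean response time under a fixed number of replicas

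For $0<\alpha\le1$, define
$$\Pi_\alpha(x)=\prod_{k\ge0}\frac1{1+\theta G\,\alpha(1-\alpha)^k},\qquad T(\alpha)=\int B\,\Pi_\alpha\,dx .$$
Such $q$-products are familiar from Markov chains with binomial transitions [14].

**Theorem 7.** *In the model of Section 2, for all $N\ge2$ and $1\le d\le N$,*
$$\big|\tau_{N,d}-\tau_d-\big(T(d/N)-\tau_\infty\big)\big|\le C\sqrt d/N .$$

*Proof.* See Appendix B. ∎

**Corollary 8.** *Fix $\lambda\in(0,1)$ and let $N\to\infty$.*

1. *If $d/N\to\alpha\in(0,1]$, then $\tau_{N,d}\to T(\alpha)>\tau_\infty$.*
2. *Every minimizer $d_N^*$ of $d\mapsto\tau_{N,d}$ satisfies*
$$d_N^*=\sqrt{aN/b}\,\big(1+O(N^{-1/8})\big),\qquad \tau_{N,d_N^*}=\tau_\infty+2\sqrt{ab/N}+O(N^{-3/4}).$$

*Proof.* Put $s_k=\theta G\alpha(1-\alpha)^k\in[0,\theta]$. Then
$$\sum_ks_k=\theta G,\qquad \sum_ks_k^2=\frac{\theta^2G^2\alpha}{2-\alpha},\qquad \sum_ks_k^3\le C\alpha^2.$$
Since $B\Pi_\alpha=w\exp\sum_k(s_k-\ln(1+s_k))$, we get
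$$T(\alpha)\ge\tau_\infty+c\alpha,\qquad T(\alpha)=\tau_\infty+b\alpha+O(\alpha^2).$$
The function $T$ is continuous, so part 1 follows from Theorem 7 and Lemma 3.

The weighted AM–GM inequality gives $\sqrt d/N\le N^{-1/4}(1/d+d/N)$. For large $N$ we therefore have $\tau_{N,d}-\tau_\infty\ge c(1/d+d/N)$ for every $d$. Comparison with $d=\lceil\sqrt N\rceil$ shows that $d_N^*=\Theta(\sqrt N)$. In this range,
$$\tau_{N,d}-\tau_\infty=\frac ad+\frac{bd}N+O(N^{-3/4})=2\sqrt{\frac{ab}N}+\Big(\sqrt{\frac ad}-\sqrt{\frac{bd}N}\Big)^2+O(N^{-3/4}),$$
which gives part 2. ∎

**Example 1.** At $\lambda=1/2$, random routing has mean response time $2$, while $\tau_\infty\approx1.520$ and $\sqrt{a/b}\approx1.87$. The substitution $u=e^{-x}$ gives
$$\lim_N\tau_{N,2}=\frac{97}{54}\approx1.7963,\qquad \lim_N\tau_{N,N}=\int_0^1\frac{2u^{-1/2}-1}{2-u}\,du=2\sqrt2\ln(1+\sqrt2)-\ln2\approx1.7998 .$$
In a large system, sending a job to all servers is thus worse than sending it to two.

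*Remark 2.* As $\lambda\uparrow1$, we have $\tau_\infty\to\infty$, while $\int w(1-G)dx\le1$ and $\int w(G-\beta)dx\le r$. Hence $a/b\to2$. The coefficient of $\sqrt N$ in $d_N^*$ is at least $\sqrt2$ at every load, and it tends to $\sqrt2$ in heavy traffic.

## 5. Comparison with adaptive rules

Let $-z_1=-2.338\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$. Put
$$L=N^{1/3},\qquad \omega=\Big(\frac a{2b}\Big)^{1/3},\qquad \gamma=2b\omega^2z_1=z_1(2a^2b)^{1/3}.$$

**Theorem 9.** *For fixed $\lambda\in(0,1)$, the optimal mean response time over the rules of Definition 1 satisfies*
$$\lim_{N\to\infty}N^{2/3}\,(\tau_N^*-\tau_\infty)=\gamma .$$

The theorem follows from Propositions 10 and 11 below, together with (10).

### 5.1. A rule with one counter

The dispatcher keeps a counter $J$ such that $\theta J$ estimates the number of idle servers. It samples more servers when the counter is low, so that successive jobs find nearly the same expected number of idle ones. We choose the stationary law of the counter first and derive the dynamics from it. Qu and Varma [11] take a similar view of birth–death control, expressing regret through the stationary law and its shift.

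Fix a large $R$. Let $\psi=\psi_R$ be the $C^1$ function on $[0,\infty)$ that is a positive multiple of $\operatorname{Ai}(\omega z-z_1)$ on $[0,R]$, is a decaying exponential on $[R,\infty)$, and has $\int\psi^2=1$. The untruncated function vanishes at $0$ and solves $-2b\psi''+az\psi=\gamma\psi$. Integration by parts and the rapid decay of $\operatorname{Ai}$ give
$$\mathcal I(\psi_R):=\int_0^\infty\big(az\,\psi_R^2+2b\,\psi_R'^2\big)dz\longrightarrow\gamma\qquad(R\to\infty).\tag{10}$$

Let $F$ be the distribution function with density $\psi^2$, and let $E$ be a unit exponential. For $j>0$, define
$$\sigma(j)=L\,F^{-1}\big(\mathbb E\,F((j-E)/L)\big)\in(0,j).$$

**Counter rule.** The counter $J$ grows at rate $\lambda N$. With $U=J-\sigma(J)$, an arriving job gets $D=\lceil NU/J\rceil$ replicas, and the counter is reset to $\sigma(J)$.

If $X\sim F$ is independent of $E$, then $\sigma(LX+E)$ has the law of $LX$. So the counter has a stationary version with $J\sim LX+E$, and we use this version.

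**Proposition 10.** *For fixed large $R$, the counter rule satisfies*
$$\limsup_{N\to\infty}N^{2/3}(\tau-\tau_\infty)\le\mathcal I(\psi_R),$$
*and it sends $O_R(N^{2/3})$ replicas per job on average.*

*Proof.* See Appendix C. ∎

### 5.2. A lower bound for all rules

An arbitrary rule could let idle servers accumulate for a long time and then spend them when the queues are long. The lower bound has to exclude such behavior before it can use a local expansion.

**Proposition 11.** *Every sequence of rules, one for each $N$, satisfies $\liminf_{N}N^{2/3}(\tau-\tau_\infty)\ge\gamma$.*

*Proof.* See Appendix D. ∎

*Remark 3.* At $\lambda=1/2$, the leading term of the excess delay is about $0.71\,N^{-1/2}$ for the best fixed $d$. For the best adaptive rule it is about $1.28\,N^{-2/3}$.

## 6. Discussion & Future work

Even when discarded replicas cost nothing, the best fixed number of replicas is only of order $\sqrt N$. A dispatcher that uses its own arrival times can profitably send order $N^{2/3}$ replicas, which improves the exponent of the excess delay from $1/2$ to $2/3$.

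The optimality in Theorem 9 concerns the number of replicas. We have not optimized over positive secondary timers or over nonuniform choices of servers. Our proofs also use independent exponential service times, which make the queue lengths monotone in the replicas received. Identical replicas are of particular interest, since servers that start a job together then finish it together. It is also open how the two laws change when $\lambda\to1$ with $N$.

## Appendix A. Proof of Proposition 6

All covariances in this appendix are conditional on $\mathcal H$.

**Step 1: Negative association.** A family is *negatively associated* if increasing functions of disjoint subfamilies have nonpositive covariance. By [15], a uniform permutation of a fixed vector has this property. The property is preserved by independent unions and by taking increasing functions of disjoint subfamilies.

For each job, give each server the mark $2$, $1$ or $0$ according as it receives the primary replica, a secondary replica or nothing. Given $\mathcal H$, the mark vectors are independent uniform permutations of fixed vectors. In a system started empty, $Q_i$ is increasing in the marks of server $i$. It is also increasing in the negatives of that server's clock counts between arrivals. Passing to the limit, $Q_1,\dots,Q_N$ are negatively associated given $\mathcal H$. They are also exchangeable. Negative association and (2) give the first inequality of the proposition.

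Let $I_j=\mathbf 1\{Q_j\ge1\}$ and $I_j'=\mathbf 1\{Q_j\ge2\}$. Define the nonnegative processes
$$\rho_0=-\operatorname{Cov}(I_1,I_2),\qquad \rho_1=-\operatorname{Cov}(Q_1,I_2),\qquad \rho_2=-\operatorname{Cov}(Q_1,Q_2).$$

We use a comparison due to Newman [16]. Let $W_k=\prod_{j=k}^D(1-G+GI_j)$. Both $W_k$ and $\sum_{j=k}^DI_j-W_k$ are increasing in the queue lengths. Hence
$$-\operatorname{Cov}(Q_1,W_2)\le D\rho_1,\qquad -\operatorname{Cov}(I_k,W_{k+1})\le D\rho_0 .$$
The same argument gives $-\operatorname{Cov}(\Gamma_x(Q_1),W_2)\le-D\operatorname{Cov}(\Gamma_x(Q_1),I_2)$. The right side integrates over $x$ to $D\rho_1$, because $\int\Gamma_x(k)dx=k+1$. Removing the factors of $W_2$ one at a time gives $g_x-\mathbb E[W_2\mid\mathcal H]\le\min(1,D^2\rho_0)$. Thus
$$\int\big(f_xg_x-\mathbb E[\Gamma_x(Q_1)W_2\mid\mathcal H]\big)dx\le D\rho_1+\min(1,D^2\rho_0)\int f_x\,dx .$$
By (8), $\int f_xdx\le C+(\int|M_x|dx)^2$, and the square has mean at most $C/N$. Therefore
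$$\int\mathbb E[f_xg_x]dx-\tau\le\mathbb E[D\rho_1]+C\,\mathbb E\min(1,D^2\rho_0)+C/N.\tag{11}$$

**Step 2: Dynamics of the covariances.** The conditional variance of $\sum_iQ_i$ is nonnegative, so $\rho_2\le\mathbb E[Q_1^2\mid\mathcal H]/(N-1)$. By (1), $\|\rho_2\|\le C/N$.

Between arrivals the servers move independently. The generator sends $Q_j$ to $-I_j$, and $I_j$ to $I_j'-I_j$. Since $Q_j-I_j'$ is increasing in $Q_j$,
$$\begin{aligned}\dot\rho_1&=-\rho_0-\rho_1-\operatorname{Cov}(Q_1,I_2')\le-\rho_1+\rho_2,\\ \dot\rho_0&=-2\rho_0+2\operatorname{Cov}(I_1',1-I_2)\le2\min(\rho_1,p).\end{aligned}\tag{12}$$

An arrival misses server 2 with probability $1-\alpha$. Given this, server 1 is primary with probability $1/(N-1)$ and secondary with probability $(D-1)/(N-1)$. The arrival raises $\mathbb E[Q_1\mid\mathcal H]$ by $(1+Z)/N$. Using $\mathbb P(Q_1=Q_2=0\mid\mathcal H)=p^2-\rho_0\le p^2$, we obtain
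$$\rho_1^+\le(1-\alpha)\rho_1+\frac{p^+(1+Z)}{N(N-1)},\qquad \rho_0^+\le(1-\alpha)^2\rho_0+\frac{\alpha(1-\alpha)p^2}{N-1}.\tag{13}$$
Balance for $\rho_1$, with (9), gives
$$\mathbb E[D\rho_1]\le C/N.\tag{14}$$

**Step 3: Fixed $d$.** Here (9) gives $\bar p=p_d$. Balance for $p^2$ gives
$$\lambda d(2-\alpha)\,\mathbb Ep^2=2\,\mathbb E[yp]\le2p_d,\qquad\text{so}\qquad \mathbb Ep^2\le C/d^2.\tag{15}$$
Balance for $\rho_0$ gives $\lambda d\,\mathbb E\rho_0\le2\mathbb E\rho_1+\lambda d\,\mathbb Ep^2/(N-1)$. By (14) and (15), $d^2\mathbb E\rho_0\le C/N$. Inequality (11) now proves the claim for $D\equiv d$.

**Step 4: General rules.** Let $A=\int_{-\infty}^0e^sS(s)ds$. By (8), $\dot p\ge-p+r+M$, so (5) gives $p\ge A(r-M^*)$.

We next solve the linear inequalities (12) and (13) for $\rho_1$. Since $\dot p\ge0$, we have $p^+(t_m)S(t_m)\le p$ for $t_m\le0$. Hence
$$\rho_1\le A\rho_2^*+\frac{p}{N-1}\sum_{t_m\le0}e^{t_m}\,\frac{1+Z(t_m-)}{N},$$
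where $Z(t_m-)=(D(t_m)-1)p(t_m-)$. The sum has mean $\lambda(1+\mathbb EZ)\le1$. It follows that
$$\mathbb E\min(1,\rho_1/p)\le\mathbb P(M^*>r/2)+\frac2r\,\mathbb E\rho_2^*+\frac1{N-1}\le\frac CN .$$

Let $V=\rho_0/p\in[0,p]$, with $V=0$ when $p=0$. By (12) and (13),
$$\dot V\le2\min(1,\rho_1/p),\qquad V^+\le(1-\alpha)V+\frac{\alpha p}{N-1}.$$
Balance and (9) give $\mathbb E[DV]\le C/N$. On $\{Dp\le K\}$ we have $D^2\rho_0\le K\,DV$. Substituting this and (14) in (11) completes the proof. ∎

## Appendix B. Proof of Theorem 7

Here $\alpha=d/N$, $\bar p=p_d$ and $\mathbb Ey=\lambda dp_d\ge\lambda r$.

**Step 1: Fluctuations.** Let $s^2=\operatorname{Var}(p)$. The equality in (15) can be written as
$$2\lambda ds^2=2\operatorname{Cov}(y,p)+\lambda d\alpha\,\mathbb Ep^2 .$$
Stationarity gives $\operatorname{Cov}(\kappa*p,p)\le s^2$, so $\operatorname{Cov}(y,p)\le\|M\|s$ by (8). Thus $ds^2\le Cs/\sqrt N+C/N$, and so $s^2\le C/(dN)$. Using (8) again, and the Lipschitz bound for $g_x$ as a function of $p$,
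$$\|y-\mathbb Ey\|\le\frac C{\sqrt N},\qquad \|f_x-\mathbb Ef_x\|\le C\sqrt{\frac BN},\qquad \|g_x-\mathbb Eg_x\|\le ds\le C\sqrt\alpha.\tag{16}$$

**Step 2: The idle probability.** The backward gaps between arrivals are $E_k/(\lambda N)$, where the $E_k$ are i.i.d. unit exponentials. Therefore
$$U:=\lambda d\int_{-\infty}^0S(t)\,dt=\alpha\sum_{k\ge0}(1-\alpha)^kE_k .$$
This variable satisfies $\mathbb EU=1$, $\operatorname{Var}U\le\alpha$ and $\mathbb Ee^{-\theta GU}=\Pi_\alpha$.

Put $\tilde U=p/p_d$ and $\xi=y-\mathbb Ey$. Then $\mathbb E\tilde U=1$ and $\operatorname{Var}\tilde U\le C\alpha$. By (4) and (5), $|\tilde U-U|\le CU\xi^*$.

**Step 3: The mean of $g_x$.** Let $k_d(u)=(1-p_dGu)^{d-1}$ and $k(u)=e^{-\theta Gu}$, so that $g_x=k_d(\tilde U)$. On $[0,1/p_d]$ we have $|k_d''-k''|\le C/d$. This is immediate for $d\le5$. For larger $d$ it follows from (6), together with $(d-1)(d-2)p_d^2=\theta^2+O(1/d)$ and $(d-3)p_d=\theta+O(1/d)$. Taylor's formula at $u=1$ then gives
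$$\mathbb Eg_x=k_d(1)+\mathbb Ek(\tilde U)-k(1)+O(1/N).$$

The remainder $\mathcal R(u)=k(u)-k(1)-k'(1)(u-1)$ satisfies $|\mathcal R'(u)|\le C\min(1,|u-1|)$ for $u\ge0$. Treating the cases $U\le2$ and $U>2$ separately, we get
$$|\mathcal R(\tilde U)-\mathcal R(U)|\le C\xi^*\big(|U-1|+\xi^*\big).$$
The right side has mean $O(\sqrt d/N)$. Since $U$ and $\tilde U$ both have mean one,
$$\mathbb Eg_x=(1-p_dG)^{d-1}+\Pi_\alpha-e^{-\theta G}+O(\sqrt d/N),$$
uniformly in $x$.

**Step 4: Conclusion.** We have $\mathbb Ef_x=B(1-\beta p_d)$, and $|\operatorname{Cov}(f_x,g_x)|\le C\sqrt{Bd}/N$ by (16). Also $p_d|\Pi_\alpha-e^{-\theta G}|\le Cp_d\alpha\le C/N$. Hence
$$\mathbb E[f_xg_x]=B(1-\beta p_d)(1-p_dG)^{d-1}+B\Pi_\alpha-w+O(\sqrt{Bd}/N).$$
Integrate over $x$ and apply Proposition 6. ∎

## Appendix C. Proof of Proposition 10

Constants in this appendix may depend on $R$, and $N$ is large.

**Step 1: The jumps of the counter.** On $(-z_1,\infty)$,
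$$(\ln\operatorname{Ai})''(z)=-\operatorname{Ai}(z)^{-2}\int_z^\infty\operatorname{Ai}^2<0.$$
So the density $F'=\psi^2$ is log-concave, and therefore $F$ and $1-F$ are log-concave [17]. The function $F''$ is bounded and continuous on $\mathbb R$. The density is of order $z^2$ near zero and has an exponential tail. Hence, for $z>0$,
$$\eta_-:=\frac{F'(z)}{LF(z)}\le\frac CL\Big(1+\frac1z\Big),\qquad \eta_+:=\frac{F'(z)}{L(1-F(z))}\le\frac CL .$$

Let $X=\sigma(J)/L$, which has law $F$. When $X=z$, the value $u$ of $U$ solves
$$\mathbb E\,F\big(z+(u-E)/L\big)=F(z).\tag{17}$$
We bound $\ln F$ and $\ln(1-F)$ by their tangents at $z$. Then (17) yields $1\le e^{u\eta_-}/(1+\eta_-)$ and $1\le e^{-u\eta_+}/(1-\eta_+)$. Therefore
$$\frac1{1+\eta_-}\le u\le\frac1{1-\eta_+}\le2,\qquad L|u-1|\le C\Big(1+\frac1z\Big).$$
A second-order expansion of (17) now gives $L(u-1)\to-F''(z)/(2F'(z))=-\psi'(z)/\psi(z)$. Since $\mathbb EX^{-2}<\infty$ and $U\le2$, dominated convergence gives
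$$L^2\,\mathbb E(U-1)^2\to\int\psi'^2,\qquad L^2\,\mathbb E|U-1|^3\to0.\tag{18}$$
The same bounds and $J=LX+U$ give $\|J\|\le CL$, $\mathbb E[J^3/U]\le CN$ and $\mathbb ED\le1+2N\,\mathbb E[1/(LX)]\le CN^{2/3}$.

**Step 2: The counter tracks the idle probability.** Let $\alpha^0=U/J$, so that $\alpha^0\le\alpha<\alpha^0+1/N$. Define $S^0\ge S$ as in (4), with $\alpha^0$ in place of $\alpha$. The counter dynamics give
$$J=S^0(-t)J(-t)+\lambda N\int_{-t}^0S^0\,ds .$$
The integral stays bounded as $t\to\infty$, so $S^0(-t)\to0$ and $J=\lambda N\int_{-\infty}^0S^0ds$.

Put $p^0=\int_{-\infty}^0yS^0ds$. Then $p\le p^0\le J/(\lambda N)$, and in particular $\|p\|\le CL^{-2}$. By (8), $\xi=y-r$ satisfies $\|\xi\|\le C/\sqrt N$. By (5),
$$|p^0-\theta J/N|\le\xi^*J/(\lambda N).\tag{19}$$
It follows that
$$\bar p\le\theta L^{-2}\int z\psi^2dz+o(L^{-2}).\tag{20}$$

The rounding error $V=p^0-p\ge0$ is constant between arrivals, and $V^+\le(1-\alpha^0)V+p/N$. Balance for $V^2$ gives
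$$\mathbb E[\alpha^0V^2]\le\frac2N\mathbb E[Vp]+\frac{\mathbb Ep^2}{N^2}\le\frac12\mathbb E[\alpha^0V^2]+\frac3{N^2}\mathbb E[p^2/\alpha^0].$$
Consequently,
$$\|N\alpha^0V\|^2\le6\,\mathbb E[p^2/\alpha^0]\le C\,\mathbb E[J^3/U]/N^2\le C/N.$$
We also have $0\le N\alpha^0p-Z\le p$. With (19), this gives
$$Z\le2/\lambda,\qquad \|Z-\theta U\|\le C/\sqrt N=o(1/L).$$
By (18), therefore,
$$L^2\,\mathbb E(Z-\theta)^2\to\theta^2\!\int\psi'^2,\qquad \mathbb E|Z-\theta|^3=o(L^{-2}).\tag{21}$$

**Step 3: The response time.** Since $Z$ is bounded, we have uniformly in $x$
$$g_x=e^{-\theta G}\Big[1-G(Z-\theta)+\tfrac12G^2(Z-\theta)^2-\tfrac12\theta G^2p\Big]+O\big(|Z-\theta|^3+p|Z-\theta|+p^2\big).$$
The remainder has mean $o(L^{-2})$. By (9), $\mathbb E(Z-\theta)=-(1+\theta)\bar p$. By (8), $\mathbb Ef_x=B(1-\beta\bar p)$ and $|\operatorname{Cov}(f_x,g_x)|\le C\sqrt{B/N}/L$. The first inequality of Proposition 6 now gives
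$$\tau\le\tau_\infty+\frac a\theta\,\bar p+\frac{2b}{\theta^2}\,\mathbb E(Z-\theta)^2+o(L^{-2}).$$
Substituting (20) and (21) completes the proof. ∎

## Appendix D. Proof of Proposition 11

Let $h(z)=\min(|z|,z^2)$, which is 2-Lipschitz. For a given rule, put
$$q=\min(p,r),\qquad \delta=\bar p+\mathbb Eh(Z-\theta),\qquad \varepsilon=\frac1N+\sqrt{\frac\delta N}.$$
Extend $\ell_x$ to $[0,1]$ by making it constant on $[r,1]$. It is then nondecreasing and $(G^2/\lambda)$-Lipschitz, with $\ell_x\ge G$. Let $\bar\ell_x$ be its average over $[(1-\alpha)p,\,p]$. Define
$$Y_x=\ln(1-\beta\,\kappa_x*q)+\theta G-Z\bar\ell_x .$$

**Step 1: Exponential form.** We claim that, for $K\ge2\theta+2$,
$$\tau\ge\int w\,\mathbb Ee^{Y_x}dx-C(K\varepsilon+\delta/K).\tag{22}$$

By (8) and the Cauchy–Schwarz inequality, $\mathbb E(p-r)^+\le\|M^0\|\sqrt{\bar p/r}\le C\varepsilon$. Next,
$$|g_x-e^{-Z\ell_x(p)}|\le C(p-r)^+ .$$
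The difference is zero for $p\le r$. It is at most $CZGe^{-ZG}(p-r)$ for $r<p\le(1+r)/2$, and at most $1$ for larger $p$. Since $\alpha p\le(Z+1)/N$, we also have
$$|e^{-Z\ell_x(p)}-e^{-Z\bar\ell_x}|\le e^{-ZG}ZG^2\,\frac{Z+1}{\lambda N}\le\frac CN .$$
Combining these three estimates gives
$$\mathbb E\big[B(1-\beta\,\kappa_x*p)\,g_x\big]\ge w\,\mathbb Ee^{Y_x}-CB\varepsilon .$$

By (6), $|g_x-e^{-\theta G}|\le p+\min(1,|Z-\theta|)$. Since $M_x$ is centered, this gives $|\mathbb E[M_xg_x]|\le C\sqrt B\,\varepsilon$. Finally, $\mathbb P(Dp>K)\le\mathbb P(Z-\theta>K/2)\le2\delta/K$. Proposition 6 and (8) now give (22).

**Step 2: The mean of the exponent.** We claim that
$$\mathbb EY_x\ge\mathbb E\Phi_x(q)-C\varepsilon.\tag{23}$$

Jensen's inequality and stationarity give $\mathbb E\ln(1-\beta\,\kappa_x*q)\ge\mathbb E\ln(1-\beta q)$.

The function $\Lambda(p)=\int_0^p\ell_x$ is convex, so
$$\ell_x(p)\big(p(-u)-p\big)\le\Lambda(p(-u))-\Lambda(p).$$
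The right side has mean zero. Hence $\mathbb E[(\kappa*p)\,\ell_x(p)]\le\mathbb E[p\,\ell_x(p)]$. Also $\mathbb E[M\ell_x(p)]=\mathbb E[M(\ell_x(p)-G)]\le C\varepsilon$. Balance for $\Lambda(p)$, followed by (8), gives
$$\lambda\,\mathbb E[Dp\,\bar\ell_x]=\mathbb E[y\,\ell_x(p)]\le\mathbb E[(r-p+\lambda p)\,\ell_x(p)]+C\varepsilon .$$
By (9), $\mathbb E[\alpha p]\le\theta/N$, so $\mathbb E[p\bar\ell_x]\ge\mathbb E[p\,\ell_x(p)]-C/N$. Subtracting, we obtain
$$\mathbb E[Z\bar\ell_x]\le\lambda^{-1}\mathbb E[(r-q)\,\ell_x(q)]+C\varepsilon,$$
which proves (23).

**Step 3: Good rules have small $\delta$.** Let $\Psi(z)=e^z-1-z$, which is at least $c\,h(z)$. Put $\Omega=\int w\,\mathbb E\Psi(Y_x)dx$. By (22) and (23),
$$\tau-\tau_\infty\ge\mathbb E\bar\Phi(q)+\Omega-C(K\varepsilon+\delta/K).\tag{24}$$
From the definition of $Y_x$,
$$Y_x=-\bar\ell_x(Z-\theta)+\eta_x,\qquad\text{where }\mathbb E|\eta_x|\le C\bar p.\tag{25}$$
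Since $\bar\ell_x\ge G$, this gives $\mathbb E\Psi(Y_x)\ge cG^2\,\mathbb Eh(Z-\theta)-C\bar p$. Lemma 3 and $q\ge rp$ give $\mathbb E\bar\Phi(q)\ge c\bar p$. As $\Omega\ge0$, it follows that $\delta\le C(\mathbb E\bar\Phi(q)+\Omega)$.

Taking $K$ to be a large constant in (24), and using the AM–GM inequality, we get
$$\tau-\tau_\infty\ge c\delta-C/N .$$

It suffices to treat a subsequence along which $L^2(\tau-\tau_\infty)$ is bounded above. From now on, constants may depend on this bound and on the test function $\zeta$ introduced below. We then have $\delta=O(L^{-2})$ and $\varepsilon=O(N^{-5/6})$. With $K=N^{1/12}$, inequality (24) becomes
$$\tau-\tau_\infty\ge\mathbb E\bar\Phi(q)+\Omega-o(L^{-2}).\tag{26}$$

**Step 4: A test function.** Put $X=L^2p/\theta$ and $U=Dp/\theta$. Then
$$\dot X=\frac{\lambda N}{L}\cdot\frac yr,\qquad X^+=X-\frac UL,\qquad \mathbb Eh(U-1)=O(L^{-2}).$$
The last bound gives $\mathbb E|U-1|=O(1/L)$ and $\mathbb E[(U-1)\mathbf 1\{U>2\}]=O(L^{-2})$.

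Fix a compactly supported $\zeta\in C^2(\mathbb R)$, and let
$$\mathcal E(u)=\int_0^u\big(\zeta(X-v/L)-\zeta(X)\big)dv .$$
Balance for $\int_0^X\zeta$ reads
$$\mathbb E[\zeta(X)\,y/r]=\mathbb E[\zeta(X)U]+\mathbb E\,\mathcal E(U).$$
We have $\mathcal E(1)=-\zeta'(X)/(2L)+O(L^{-2})$ and $|\mathcal E'(u)|\le C\min(u/L,1)$. Therefore $\mathbb E|\mathcal E(U)-\mathcal E(1)|=O(L^{-2})$. By (8), $\mathbb E|y-r|=O(L^{-3/2})$. Hence
$$\mathbb E[\zeta(X)(U-1)]=\frac{\mathbb E\zeta'(X)}{2L}+o(1/L).\tag{27}$$

The convex conjugate of $\Psi$ is $(1+s)\ln(1+s)-s$. So $\Psi(z)\ge sz-s^2/2-C|s|^3$ for all real $z$ and $|s|\le1/2$. Take $z=Y_x$ and $s=-\theta G\zeta(X)/L$. Where $\zeta(X)\ne0$, we have $\bar\ell_x=G+O(L^{-2})$. Thus (25) and (27) give
$$\mathbb E[sY_x]=\frac{\theta^2G^2}{L}\,\mathbb E[\zeta(X)(U-1)]+O(L^{-3})=\frac{\theta^2G^2}{2L^2}\,\mathbb E\zeta'(X)+o(L^{-2}),$$
uniformly in $x$. Integrating against $w$, we obtain
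$$L^2\,\Omega\ge2b\,\mathbb E\big[\zeta'(X)-\zeta(X)^2\big]-o(1).$$

For each fixed $A$, Lemma 3 gives $L^2\bar\Phi(q)\ge\min(aX,A)-o(1)$, uniformly in $p$. We substitute both bounds in (26) and take $A$ large. Since $\zeta$ has compact support,
$$\liminf_NL^2(\tau-\tau_\infty)\ge\inf_{z\ge0}\Big\{az+2b\big(\zeta'(z)-\zeta(z)^2\big)\Big\}.\tag{28}$$

**Step 5: Choice of $\zeta$.** We use the classical logarithmic substitution for Riccati equations. Fix $0<z_0<z_1$, and for $z\ge0$ let $\zeta_0(z)=-\frac d{dz}\ln\operatorname{Ai}(\omega z-z_0)$. The Airy equation and $2b\omega^3=a$ give
$$az+2b(\zeta_0'-\zeta_0^2)=2b\omega^2z_0 .$$
Moreover, $\zeta_0(z)=O(\sqrt z)$ as $z\to\infty$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Take $\zeta(z)=\chi(z/R)\zeta_0(z)$, extended smoothly and with compact support to negative $z$. Writing $\chi$ for $\chi(z/R)$ and using $\chi^2\le\chi$, we get for $z\ge0$
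$$az+2b(\zeta'-\zeta^2)\ge\chi\cdot2b\omega^2z_0+(1-\chi)\,az-O(R^{-1/2}).$$
For large $R$, the right side is at least $2b\omega^2z_0-O(R^{-1/2})$. Letting $R\to\infty$ and then $z_0\uparrow z_1$ in (28) gives the lower bound $2b\omega^2z_1=\gamma$. ∎
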